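# Exact asymptotic entropy of sparse one-dimensional random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much information does the structure of a sparse spatial network carry? We answer this question for one-dimensional random geometric graphs with $n$ uniformly placed nodes and fixed average degree $\bar k$. Known bounds say that their unlabeled entropy is at most linear in $n$, and that their labeled entropy is of order $n\log n$. We prove that the unlabeled entropy is asymptotic to $c_Un^\alpha$, with $c_U>0$ and $0<\alpha<1$. The exponent is a limit of roots of explicit equations. It depends continuously on $\bar k$ and takes every value between $0$ and $1$. We also determine the labeled entropy up to an additive error $O(\log n)$. Its leading term is $(1-e^{-\bar k/2})n\log n$.

## I. INTRODUCTION

A network can be recorded with or without the names of its nodes. The cost of the first record is the labeled entropy $S_L$, the Shannon entropy of the random graph. The cost of the second is the unlabeled or structural entropy $S_U$, the entropy of its isomorphism class [1, 2].

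Paton *et al.* [1] showed that the two costs have different orders of magnitude in sparse one-dimensional random geometric graphs (RGGs). In this model, $n$ nodes are placed independently and uniformly on $[0,n]$, and two nodes are linked if their distance is less than a constant $r>0$. The average degree tends to $\bar k=2r$. With $p=e^{-r}$, the main result of [1] is that, to leading order,
$$S_U\le n\log4,\qquad (1-p)\,n\log n\le S_L\le n\log n .$$
Badiu and Coon [3] obtained a degree-dependent upper bound on $S_U$ in this regime, which is also linear in $n$. Later work treats dense RGGs [4] and high-dimensional or soft RGGs [5]. What, then, is the true size of $S_U$ in the sparse model, and where between its bounds does $S_L$ lie?

Here we prove that for every fixed $r>0$, as $n\to\infty$,
$$S_U=[c_U+o(1)]\,n^{\alpha},\qquad 0<\alpha<1,\quad 0<c_U<\infty, \tag{1}$$
$$S_L=(1-p)\,n\log n+c_Ln+O(\log n). \tag{2}$$
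The constants $c_L$, $\alpha$ and $c_U$ depend only on $r$, and are given in (11), (12) and (27). The exponent is continuous in $r$ and satisfies
$$\alpha\approx\frac{\log 4}{\log(1/r)}\quad(r\to0),\qquad 1-\alpha\asymp e^{-r}\quad(r\to\infty). \tag{3}$$
Table I compares these results with the earlier bounds.

| Entropy | Ref. [1], leading order | This paper |
|---|---|---|
| Labeled | between $(1-p)n\log n$ and $n\log n$ | $(1-p)n\log n+c_Ln+O(\log n)$ |
| Unlabeled | at most $n\log4$ | $\approx c_Un^\alpha$ with $0<\alpha<1$ |

*Table I. Entropies of one-dimensional RGGs with fixed average degree.*

In Section II we view an unlabeled RGG as a multiset of components, and compare it with a multiset whose multiplicities are independent. The saving from discarding the order of a sample is studied in [6], and the use of independent Poisson counts is standard in infinite urn schemes [7, 8]. The comparison gives (2) in Section III.

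The main work is in Section IV, where we show that the number of component shapes of probability at least $1/x$ is asymptotic to a multiple of $x^\alpha$. Power laws of this kind are known for random words with independent or Markovian letters [9, 10]. Here the probability of a shape is instead an integral over hidden coordinates. We follow the transfer operator approach to counting of Lalley [11], extended to countable alphabets in [12, 13]. It needs loss of memory, an entropy gap, and a non-lattice property, and we establish all three for RGGs. Section V deduces (1) and (3), and Section VI discusses the consequences.

**Notations and conventions.** Logarithms are natural. As in [1], $a\approx b$ means $a/b\to1$. We write $a\asymp b$ if $a/b$ stays between two positive constants. Expectation in the RGG is $\langle\cdot\rangle$, and $\pi_\mu(k)=e^{-\mu}\mu^k/k!$. The radius $r$ is fixed except in Section V C. The constant $C$ may depend on $r$ and change from line to line.

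## II. GRAPHS AS MULTISETS OF COMPONENTS

### A. Words and shapes

A sequence of gaps $g=(g_1,\dots,g_k)\in(0,r)^k$ defines a connected graph on the ordered nodes $0,\dots,k$, in which $i<j$ are linked if $g_{i+1}+\dots+g_j<r$. We call such an ordered graph a *word* $w$ of length $|w|=k$. Its *cell* $\Delta_w$ is the set of gap sequences producing it, and its *weight* is
$$m(w)=\int_{\Delta_w}e^{-\ell(g)}\,dg,\qquad \ell(g)=g_1+\dots+g_k .$$
For example, a single node has weight $1$, an edge $1-p$, a triangle $1-p-rp$, and a two-edge path $p(p+r-1)$. Every weight is positive, since slightly dilating a point of $\Delta_w$ makes all its defining inequalities strict. The cells partition $(0,r)^k$, so
$$\sum_{|w|=k}m(w)=(1-p)^k. \tag{4}$$

If $i<j$ are linked, then the node interval $[i,j]$ is a clique. A word is therefore determined by the nondecreasing sequence of the largest neighbors of nodes $0,\dots,k-1$. Hence there are at most $4^k$ words of length $k$. Their exact number is the Catalan number $\binom{2k}{k}/(k+1)$ [3, 14].

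Let $w_1,\dots,w_j$ be restrictions of $w$ to node intervals that share no gap, and let $a_d$ be the clique of length $d$. Directly from the definition,
$$m(w)\le\prod_i m(w_i),\qquad m(a_d)\le \frac{r^d}{d!}. \tag{5}$$

A *shape* $H$ is an isomorphism class of words, and $|H|$ is its number of nodes. Two words are isomorphic if and only if they are equal or are mirror images ([15]; see also [3, Proposition 1]). Mirror images have equal weights. For a word $w$ of shape $H$, we set
$$q_H=\begin{cases}p\,m(w)&\text{if $w$ is its own mirror image,}\\ 2p\,m(w)&\text{otherwise.}\end{cases} \tag{6}$$
By (4), the shapes with $j$ nodes have total mass $p(1-p)^{j-1}$, so $q$ is a probability distribution.

### B. Comparison with independent counts

An unlabeled RGG $U$ is specified by the numbers $N_H$ of its components of each shape. Let $K=\sum_HN_H$, and let $P$ be the law of the RGG. Let $Q$ be the law under which the $N_H$ are independent Poisson variables with means
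$$\mu_H=np\,q_H .$$
We show that
$$0\le D:=\left\langle\log\frac{P(U)}{Q(U)}\right\rangle=O(\log n). \tag{7}$$

The $n-1$ gaps between consecutive nodes have joint density $n!\,n^{-n}(n-\ell)_+$, where $\ell$ is their sum. Let $P_0$ be the law of $n-1$ independent exponential gaps, with density $e^{-\ell}$. Since $n!\le e\sqrt n\,(n/e)^n$ and $ye^{-y}\le1/e$,
$$P\le\sqrt n\,P_0. \tag{8}$$

Under $P_0$, the components form a given sequence of words $w_1,\dots,w_K$, with $n$ nodes in total, with probability $p^{K-1}\prod_i m(w_i)$. Therefore, for $U$ with $n$ nodes,
$$P_0(U)=\frac{K!}{p}\prod_H\frac{q_H^{N_H}}{N_H!}=\frac{Q(U)}{p\,\pi_{np}(K)} .$$
The same bound on factorials, together with $\log x\le x-1$, gives
$$-\log\pi_{np}(K)\le\frac{(K-np)^2}{np}+\frac12\log n+1 .$$
Under $P_0$, the variable $K-1$ is binomial with parameters $n-1$ and $p$. By Hoeffding's inequality and (8), the event $|K-np|>1+\sqrt{2n\log n}$ has $P$-probability at most $2n^{-7/2}$. Thus $\langle(K-np)^2\rangle=O(n\log n)$, which proves the upper bound in (7). The lower bound holds for any relative entropy.

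## III. LABELED ENTROPY

All labelings of $U$ are equally likely, so [1, 2]
$$S_L=S_U+\log n!-\langle\log|\mathrm{Aut}\,U|\rangle. \tag{9}$$
We have $S_U=\langle-\log Q(U)\rangle-D$, and
$$-\log Q(U)=np+\sum_H(\log N_H!-N_H\log\mu_H),\qquad |\mathrm{Aut}\,U|=\prod_HN_H!\,|\mathrm{Aut}\,H|^{N_H}.$$
The terms $\log N_H!$ cancel in (9), leaving
$$S_L=\log n!+np-\sum_H\langle N_H\rangle\log\big(\mu_H|\mathrm{Aut}\,H|\big)-D. \tag{10}$$

It remains to estimate the mean counts. Let $N_w$ be the number of components equal to a word $w$ with $j\le n$ nodes. Then
$$\langle N_w\rangle=\frac{n!}{(n-j)!\,n^j}\int_{\Delta_w}\int_0^{(n-\ell)_+}\Big(1-\frac Vn\Big)^{n-j}dx\,dg,$$
where $V$ is the length of $[x-r,x+\ell+r]\cap[0,n]$.

If $j\le\sqrt n$, the prefactor is $1+O(j^2/n)$ and the integrand is $e^{-V}[1+O(j^2/n)]$. Moreover $V=\ell+2r$ except on a set of $x$ of length at most $2r$, where $\ell\le V\le\ell+2r$. Hence $\langle N_w\rangle=m(w)[np^2+O(j^2)]$.

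If $j>\sqrt n$, then (8) gives $\langle N_w\rangle\le n^{3/2}m(w)\le j^3m(w)$, and also $np^2m(w)\le j^3m(w)$. Thus for every shape
$$|\langle N_H\rangle-\mu_H|\le C|H|^3q_H .$$

There are at most $4^j$ shapes with $j$ nodes, so concavity gives $\sum_{|H|=j}q_H\log(1/q_H)\le Cj(1-p)^j$. Since $|\mathrm{Aut}\,H|\le|H|!$, it follows that
$$\sum_H|H|^3q_H\Big(1+\big|\log(q_H|\mathrm{Aut}\,H|)\big|\Big)<\infty .$$
Replacing $\langle N_H\rangle$ by $\mu_H$ in (10) therefore costs only $O(\log n)$. With (7) and Stirling's formula, we obtain (2), where
$$c_L=p(1+r)-1-p\sum_Hq_H\log\big(q_H|\mathrm{Aut}\,H|\big). \tag{11}$$

## IV. THE NUMBER OF LIKELY COMPONENTS

### A. The exponent

Define
$$Z_k(s)=\sum_{|w|=k}m(w)^s,\qquad Z(s)=\sum_{k\ge1}Z_k(s),\qquad \alpha=\inf\{s>0:Z(s)<\infty\}. \tag{12}$$
Our goal in this section is to prove that $R=\lim_{s\downarrow\alpha}(s-\alpha)Z(s)$ exists in $(0,\infty)$, and that
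$$\#\{H:q_H\ge1/x\}\approx\frac{R}{2\alpha}(2px)^\alpha\qquad(x\to\infty). \tag{13}$$

We first locate $\alpha$. For $k\ge2$, let $\alpha_k\in(0,1)$ be the unique root of $Z_k(s)=1$. We claim that
$$0<\alpha_k\le\alpha=\lim_{k\to\infty}\alpha_k\le\frac{\log4}{\log4-\log(1-p)}<1. \tag{14}$$

Let $0<s\le1$. Concavity and (4) give $Z_k(s)\le[4^{1-s}(1-p)^s]^k$, which proves the upper bound. Next, $\Delta_w\times\Delta_{w'}$ is the union of the cells of those words of length $|w|+|w'|$ that begin with $w$ and end with $w'$. The inequality
$$\Big(\sum_ix_i\Big)^s\le\sum_ix_i^s \tag{15}$$
then gives $Z_{k+l}(s)\ge Z_k(s)Z_l(s)$. In particular $Z(\alpha_k)=\infty$, so $\alpha_k\le\alpha$.

By Fekete's lemma, $\lim_kZ_k(s)^{1/k}$ exists. For $s<\alpha$ this limit exceeds $1$, since otherwise the bound $Z_k(s')\le(1-p)^{k(s'-s)}Z_k(s)$ would make $Z(s')$ finite for all $s'>s$. Hence $\alpha_k>s$ for large $k$, which completes the proof of (14).

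### B. Words without markers

Call an interior node $i$ of a word a *cut* if $i-1$ and $i+1$ are not linked, that is, if $g_i+g_{i+1}\ge r$. A *marker* is a run of three consecutive cuts. Let $B$ be the set of words of positive length with no marker, and put $Z_B(s)=\sum_{b\in B}m(b)^s$. The entropy gap we need is
$$Z_B(\sigma)<\infty\quad\text{for some }\sigma\in(0,\alpha). \tag{16}$$
This statement is in the spirit of Kesten's pattern theorem [16], and the second step of its proof resembles Hammersley's argument in percolation [17].

*Step 1: convergence at $\alpha$.* Consider the spacer of eight gaps
$$\Omega=(0,r/4)\times(r/2,3r/4)^6\times(0,r/4),\qquad \omega=\int_\Omega e^{-\ell}dg\in(0,1).$$
Its seven inner nodes are a non-cut, five cuts, and a non-cut.

Given $b_1,\dots,b_j\in B$, consider the words produced by gaps in $\Delta_{b_1}\times\Omega\times\Delta_{b_2}\times\dots\times\Omega\times\Delta_{b_j}$. Their total weight is at least $\omega^{j-1}\prod_im(b_i)$. Five consecutive cuts among the nodes of one $b_i$ would include a marker of $b_i$. So runs of five cuts occur only in the spacers, and each resulting word determines $j$ and $b_1,\dots,b_j$. By (15),
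$$Z(s)\ge\sum_{j\ge1}\omega^{s(j-1)}Z_B(s)^j,\qquad 0<s\le1 .$$
Thus $Z_B(s)\le1/\omega$ for $\alpha<s\le1$. By monotone convergence, $Z_B(\alpha)\le1/\omega$.

*Step 2: convergence below $\alpha$.* Fix an integer $d$ with $4(er/d)^{\alpha/6}<1$. Call a node *heavy* if it lies in a clique of the form $[i,i+d]$, and *light* otherwise. For $k\ge1$, let $B_k$ consist of those $b\in B$ in which every node $i$ with $k\le i<|b|$ is heavy.

Suppose $b\in B_k$ has length $l>k$. Take a maximal family of cliques $[i,i+d]$ in $b$, no two of which share a gap. Every heavy node lies in a clique sharing a gap with some member, so each member accounts for at most $3d$ heavy nodes. The family thus has at least $(l-k)/(3d)$ members, and (5) gives $m(b)\le(er/d)^{(l-k)/3}$. By the choice of $d$,
$$\sum_{b\in B_k}m(b)^{\alpha/2}<\infty. \tag{17}$$

Let $y_k(s)$ be the sum of $m(b)^s$ over $b\in B_k$ with $|b|\ge k$. By Step 1 we can fix $k$ with $2^{d^2}y_k(\alpha)<1$. By (17) and dominated convergence, $2^{d^2}y_k(\sigma)<1$ for some $\sigma\in(\alpha/2,\alpha)$.

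Now take any $b\in B$. Put $v_0=0$, and let $v_{i+1}$ be the first light node in $[v_i+k,|b|)$, for as long as one exists. The nodes $v_1,\dots,v_j$ so obtained split $b$ into $j+1$ pieces. No clique of length $d$ contains a splitting node, so every heavy node remains heavy in its own piece. Hence all pieces lie in $B_k$, and all except possibly the last have length at least $k$.

A link that is not contained in a piece passes over a splitting node. That node is light, so both ends of the link are fewer than $d$ positions from it. At most $2^{d^2j}$ words therefore have the same sequence of pieces. By (5) and (17),
$$Z_B(\sigma)\le\sum_{j\ge0}\big[2^{d^2}y_k(\sigma)\big]^j\sum_{b\in B_k}m(b)^\sigma<\infty,$$
which proves (16).

### C. Factorization at markers

For words $a$ and $w$ of positive length, let $a\star w$ consist of $a$, one new node, and $w$, in this order. The new node is linked to the last node of $a$ and the first node of $w$, and no other links are added. These three nodes form a marker.

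Let $A$ be the set of words in $B$ whose last interior node, if there is one, is not a cut. The new marker is the first marker of $a\star w$ exactly when $a\in A$. Splitting repeatedly at the first marker, we write every word of positive length uniquely as
$$w=a^{(1)}\star\dots\star a^{(j)}\star b,\qquad j\ge0,\quad a^{(i)}\in A,\quad b\in B,$$
and every such expression is a word.

Let $u$ be the last gap of one factor and $v$ the first gap of the next. Integrating over the two gaps between them gives
$$\Gamma(u,v)=\int_{(0,r)^2}e^{-x-y}\,\mathbb 1\{u+x\ge r,\ x+y\ge r,\ y+v\ge r\}\,dx\,dy .$$
The region of integration lies in a rectangle of area $uv$, and contains the rectangle $x>r-u/2$, $y>r-v/2$. Hence
$$\kappa\,uv\le\Gamma(u,v)\le uv,\qquad\kappa=p^2/4. \tag{18}$$
For positive bounded measurable $f$ on $(0,r)$, define
$$M_af(v)=\int_{\Delta_a}f(g_1)\Gamma(g_{|a|},v)e^{-\ell}dg,\qquad I_b(f)=\int_{\Delta_b}f(g_1)e^{-\ell}dg .$$
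For a string $\mathbf a=(a^{(1)},\dots,a^{(j)})$, put $M_{\mathbf a}=M_{a^{(j)}}\cdots M_{a^{(1)}}$. With $\mathbf 1$ the constant function, the word above has weight
$$m(w)=I_b(M_{\mathbf a}\mathbf 1). \tag{19}$$

We separate the size of $M_{\mathbf a}f$ from its profile by setting
$$\rho_{\mathbf a}(f)=\sup_v\frac{M_{\mathbf a}f(v)}{v},\qquad T_{\mathbf a}f=\frac{M_{\mathbf a}f}{\rho_{\mathbf a}(f)} .$$
By (18), for nonempty $\mathbf a$ the profile $T_{\mathbf a}f$ lies in
$$X=\{f\text{ measurable}:\ \inf_v f(v)/v\ge\kappa,\ \sup_vf(v)/v=1\}.$$
We give $X$ the bounded metric $\delta(f,f')=\operatorname{osc}\log(f'/f)$, where $\operatorname{osc}=\sup-\inf$. The normalization implies $|\log(f'/f)|\le\delta(f,f')$ pointwise.

Let $f_*(v)=v$ and $\rho^*_{\mathbf a}=\rho_{\mathbf a}(f_*)$. For $f,f'\in X$ and $\mathbf a\in A^j$,
$$\kappa\rho^*_{\mathbf a}\le\rho_{\mathbf a}(f)\le\rho^*_{\mathbf a},\qquad\Big|\log\frac{\rho_{\mathbf a}(f')}{\rho_{\mathbf a}(f)}\Big|\le\delta(f,f'), \tag{20}$$
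$$\delta(T_{\mathbf a}f,T_{\mathbf a}f')\le\tau^j\delta(f,f'),\qquad\tau=1-\kappa. \tag{21}$$
The bounds (20) follow from linearity and positivity of $M_{\mathbf a}$, and the same bounds hold for $I_b$. We also have $\rho_a^*,\rho_a(\mathbf 1)\le Cm(a)$ and $I_b(f_*)\le Cm(b)$.

The loss of memory (21) is an instance of Birkhoff's contraction principle [18], and has a short direct proof. Let $\phi=\log(f'/f)$ and $f_t=fe^{t\phi}$. Then $\partial_t\log M_af_t(v)$ is the mean of $\phi(g_1)$ under the probability measure on $\Delta_a$ proportional to $f_t(g_1)\Gamma(g_{|a|},v)e^{-\ell}$. By (18), this measure dominates $\kappa$ times the probability measure proportional to $f_t(g_1)g_{|a|}e^{-\ell}$, which does not depend on $v$. The derivative therefore has oscillation in $v$ at most $\tau\operatorname{osc}\phi$. Integrating over $t\in[0,1]$ and iterating gives (21).

### D. The pole at $\alpha$

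For real $s\ge\sigma$, let $Y_j(s)=\sum_{\mathbf a\in A^j}(\rho^*_{\mathbf a})^s$. By (16), $Y_1$ is finite. Since $\rho_{\mathbf{aa}'}(f)=\rho_{\mathbf a}(f)\rho_{\mathbf a'}(T_{\mathbf a}f)$, (20) gives $\kappa^sY_iY_j\le Y_{i+j}\le Y_iY_j$. By Fekete's lemma, $\lambda(s)=\lim_jY_j(s)^{1/j}$ exists, is positive, and satisfies
$$\lambda(s)^j\le Y_j(s)\le\kappa^{-s}\lambda(s)^j. \tag{22}$$
The function $\log\lambda$ is a limit of convex functions, so it is convex, and it is locally Lipschitz on $(\sigma,\infty)$.

Consider the Banach algebra of bounded Lipschitz functions $F:X\to\mathbb C$, with norm $\|F\|=\sup|F|+\operatorname{Lip}F$. For $\operatorname{Re}s>\sigma$, define
$$L_sF(f)=\sum_{a\in A}\rho_a(f)^sF(T_af),\qquad G_s(f)=\sum_{b\in B}I_b(f)^s .$$
By (20), $\|\rho_{\mathbf a}^s\|\le(1+|s|)(\rho_{\mathbf a}^*)^{\operatorname{Re}s}$, and likewise for $I_b^s$. By (16), both series converge in norm locally uniformly in $s$, so $L_s$ and $G_s$ are analytic in $s$. Also, with $C_s$ independent of $j$,
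$$\|L_s^j\|\le C_s\,\lambda(\operatorname{Re}s)^j. \tag{23}$$

Summing the $s$th power of (19) over all words yields
$$Z(s)=Z_B(s)+\sum_{a\in A}\rho_a(\mathbf 1)^s\sum_{j\ge0}(L_s^jG_s)(T_a\mathbf 1). \tag{24}$$
This holds for $\operatorname{Re}s>\alpha$. It also holds for real $s>\sigma$, where both sides may be infinite.

For real $s>\sigma$, the function $G_s$ lies between two positive constants. By (20) and (22), $Z(s)-Z_B(s)$ is then within constant factors of $\sum_j\lambda(s)^j$, locally uniformly in $s$. Hence $\lambda<1$ above $\alpha$ and $\lambda\ge1$ below it, so $\lambda(\alpha)=1$. The local Lipschitz bound, together with convexity and $\lambda(1)<1$, gives $1-\lambda(s)\asymp s-\alpha$ as $s\downarrow\alpha$. Therefore
$$Z(s)\asymp\frac1{s-\alpha}\qquad(s\downarrow\alpha). \tag{25}$$

We next continue $Z$ to the left. The operator $F\mapsto\sum_{\mathbf a\in A^j}\rho_{\mathbf a}^s\,F(T_{\mathbf a}f_*)$ is a norm-convergent sum of rank-one operators, so it is compact. By (21),
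$$\|F\circ T_{\mathbf a}-F(T_{\mathbf a}f_*)\|\le C\tau^j\|F\|,$$
so this compact operator is within $C_s[\tau\lambda(\operatorname{Re}s)]^j$ of $L_s^j$. The essential spectral radius of $L_s$ is thus at most $\tau\lambda(\operatorname{Re}s)$, which is less than $1$ in some half-plane $\operatorname{Re}s>\alpha-\varepsilon$. In that half-plane, $1-L_s$ is Fredholm of index zero. By (23), it is invertible for $\operatorname{Re}s>\alpha$.

The analytic Fredholm theorem [19] states that an analytic family of Fredholm operators on a connected domain, invertible at one point, has a meromorphic inverse. Replacing $\sum_jL_s^j$ by $(1-L_s)^{-1}$ in (24) therefore continues $Z$ meromorphically to $\operatorname{Re}s>\alpha-\varepsilon$. By (25), $Z$ has a simple pole at $\alpha$, with residue $R>0$.

### E. Absence of oscillations

We show that $Z$ has no other pole on the line $\operatorname{Re}s=\alpha$. At a pole $\alpha+\mathrm it$, the operator $1-L_{\alpha+\mathrm it}$ is not invertible. Its index is zero, so $F=L_{\alpha+\mathrm it}F$ for some $F\ne0$. We prove that this forces $t=0$.

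Since $|F|\le L_\alpha|F|$, the functions $L_\alpha^j|F|$ increase with $j$. Their norms are bounded by (23), so their pointwise limit $\Phi$ is bounded and Lipschitz. By monotone convergence, $L_\alpha\Phi=\Phi$. Applying (20)–(22) to $\Phi=L_\alpha^j\Phi$ gives $\Phi(f)\ge\kappa^\alpha\Phi(f')-C\tau^j$ for all $f,f'\in X$ and all $j$. Hence $\inf\Phi>0$.

The Lipschitz function $\Psi=F/\Phi$ satisfies
$$\Psi(f)=\sum_{a\in A}\theta_a(f)\,\rho_a(f)^{\mathrm it}\,\Psi(T_af),\qquad\theta_a(f)=\frac{\rho_a(f)^\alpha\Phi(T_af)}{\Phi(f)} .$$
The weights $\theta_a(f)$ sum to $1$, and $\inf_f\theta_a(f)>0$ for each $a$. Rescale $\Psi$ so that $\sup|\Psi|=1$, and choose $f_j$ with $\Psi(f_j)\to z$, where $|z|=1$. An average of points of the unit disk can approach $z$ only if every point whose weight stays bounded below does so. Thus
$$\rho_a(f_j)^{\mathrm it}\,\Psi(T_af_j)\to z\qquad\text{for every }a\in A. \tag{26}$$

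We test (26) on the cliques $a_k$, which belong to $A$. For $k\ge3$, let $u$ and $u'$ be the end gaps, and let $y$ be the sum of the other gaps. Then
$$M_{a_k}f(v)=\int_{u+y+u'<r}f(u)\,\Gamma(u',v)\,e^{-u-y-u'}\frac{y^{k-3}}{(k-3)!}\,du\,dy\,du' .$$
The ratio $M_{a_{k+1}}f(v)/M_{a_k}f(v)$ is therefore the mean of $y/(k-2)$ under the normalized integrand. For $f\in X$, that density is at most $e^r/\kappa^2$ times the Dirichlet density proportional to $uu'y^{k-3}$, under which $r-y$ has mean $5r/(k+3)$. So, uniformly in $f\in X$ and $v$,
$$M_{a_{k+1}}f(v)=\frac rk\,[1+O(1/k)]\,M_{a_k}f(v).$$

It follows that $\rho_{a_{k+1}}(f)/\rho_{a_k}(f)=(r/k)[1+O(1/k)]$ and $\delta(T_{a_{k+1}}f,T_{a_k}f)=O(1/k)$. Comparing (26) for $a_k$ and $a_{k+1}$ gives $(r/k)^{\mathrm it}\to1$ as $k\to\infty$. Comparing this at $k$ and $\lfloor xk\rfloor$ gives $x^{\mathrm it}=1$ for every $x>1$. Hence $t=0$.

### F. From words to shapes

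Let $\mathcal N(x)$ be the number of words of positive length with $m(w)\ge1/x$, so that $Z(s)=\int_1^\infty x^{-s}d\mathcal N(x)$. We use the Wiener–Ikehara theorem [20] in the following form. Suppose that $\mathcal N$ is nondecreasing, that this integral converges for $\operatorname{Re}s>\alpha>0$, and that $Z(s)-R/(s-\alpha)$ extends continuously to $\operatorname{Re}s\ge\alpha$. Then
$$\mathcal N(x)\approx(R/\alpha)\,x^\alpha .$$
Sections IV D and IV E verify these hypotheses.

It remains to discard the words that equal their mirror images. Let $w$ be such a word, with $|w|\ge2$ and $m(w)\ge1/x$. Let $w'$ be its restriction to $[0,\lfloor|w|/2\rfloor]$, and let $d$ be the degree in $w'$ of its last node. By (5),
$$x^{-1/2}\le m(w')\le r^d/d!,$$
so $d=o(\log x)$ uniformly in $w$.

Every link outside $w'$ and its mirror copy joins one of the last $d+1$ nodes of the former to one of the first $d+1$ nodes of the latter. These links are encoded by a monotone sequence of largest neighbors, with at most $4^{d+1}$ possibilities. The word $w$ is determined by this sequence, by $w'$, and by the parity of $|w|$. The number of such words is therefore at most $x^{o(1)}\mathcal N(\sqrt x)=o(x^\alpha)$.

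By (6), the number of shapes with $q_H\ge1/x$ is $\frac12\mathcal N(2px)+o(x^\alpha)$. This proves (13).

## V. UNLABELED ENTROPY

### A. Entropy of the independent counts

Let $h(y)$ be the entropy of the Poisson law $\pi_y$, and let $\nu_n(y)=\#\{H:\mu_H\ge y\}$. The entropy of $Q$ is
$$S_Q=\sum_Hh(\mu_H)=\int_0^\infty h'(y)\,\nu_n(y)\,dy .$$
Here $h'(y)=\sum_k\pi_y(k)\log[(k+1)/y]$. Jensen's inequality, applied to $(k+1)/y$ and to its reciprocal, gives $0\le h'(y)\le\log(1+1/y)$.

By (13), $\nu_n(y)\le C(n/y)^\alpha$ for all $n$ and $y$, and $n^{-\alpha}\nu_n(y)\to\frac R{2\alpha}(2p^2/y)^\alpha$. Since $0<\alpha<1$, dominated convergence applies. After an integration by parts we obtain $S_Q\approx c_Un^\alpha$, where
$$c_U=\frac R2\,(2p^2)^\alpha\int_0^\infty\frac{h(y)}{y^{1+\alpha}}\,dy\ \in(0,\infty). \tag{27}$$

### B. Transfer to random geometric graphs

A small relative entropy does not by itself make two entropies close. We also need concentration of
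$$\xi=-\log Q(U)-S_Q,$$
which under $Q$ is a sum of independent centered terms, one for each shape.

Fix $t_0>0$ with $\beta=1-2t_0>\alpha$. For $N$ with law $\pi_\mu$, put $\zeta(k)=\max(1,\sqrt\mu)\,\pi_\mu(k)$ and $\eta=-\log\zeta(N)$. We claim that
$$\mathbb E\,\eta^2e^{t_0|\eta|}\le C\min(1,\mu^\beta). \tag{28}$$
By Stirling's formula, $\zeta$ is bounded uniformly in $\mu$, so $\eta^2e^{t_0|\eta|}\le C\zeta(N)^{-2t_0}$.

If $\mu<1$, the value $N=0$ has $\eta=\mu$ and contributes $O(\mu^2)$. The other values contribute at most $C\sum_{k\ge1}(\mu^k/k!)^\beta\le C\mu^\beta$.

If $\mu\ge1$, use the identity $\pi_\mu(k)=\pi_{\mu e^u}(k)\exp[\mu(e^u-1)-uk]$ with $u=\pm\mu^{-1/2}$. It gives $\zeta(k)\le Ce^{-|k-\mu|/\sqrt\mu}$. The left side of (28) is then at most $C\mu^{-1/2}\sum_k\zeta(k)^\beta\le C$. This proves (28).

Since $e^x\le1+x+x^2e^{|x|}$, (28) implies $\log\mathbb Ee^{t(\eta-\mathbb E\eta)}\le Ct^2\min(1,\mu^\beta)$ for $|t|\le t_0$. Furthermore,
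$$\sum_H\min(1,\mu_H^\beta)=\int_0^1\beta y^{\beta-1}\nu_n(y)\,dy\le Cn^\alpha .$$
Independence and Fatou's lemma now give $\mathbb E_Qe^{t\xi}\le\exp(Ct^2n^\alpha)$ for $|t|\le t_0$. By Jensen's inequality, for $0<t\le t_0$,
$$t\langle|\xi|\rangle-D=\left\langle\log\frac{e^{t|\xi|}Q(U)}{P(U)}\right\rangle\le\log\mathbb E_Qe^{t|\xi|}\le\log2+Ct^2n^\alpha .$$
Taking $t=\sqrt{n^{-\alpha}\log n}$ and using (7), we get $\langle|\xi|\rangle=O(\sqrt{n^\alpha\log n})$. Therefore
$$S_U=S_Q+\langle\xi\rangle-D=S_Q+O\big(\sqrt{n^\alpha\log n}\big)\approx c_Un^\alpha,$$
which proves (1).

The same estimates control individual graphs. We have $-\log P(U)=S_Q+\xi-\log(P/Q)$, and $\langle|\log(P/Q)|\rangle\le D+2\langle Q/P\rangle\le D+2$. Hence
$$n^{-\alpha}\log\frac1{P(U)}\to c_U\quad\text{in mean and in probability.} \tag{29}$$

### C. Dependence on the average degree

*Continuity.* Let $\Delta_w^1$ be the cell of $w$ at radius $1$. For $|w|=k\ge1$, scaling gives $m(w)=r^k\int_{\Delta_w^1}e^{-r\ell}dg$. Thus $|\partial_r\log m(w)|\le k(1+1/r)$, while $|\log m(w)|\ge k|\log(1-p)|$ by (4). So $\log|\log m(w)|$ is locally Lipschitz in $r$, uniformly in $w$. By (12), $\log\alpha$ is locally Lipschitz as well.

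*Small degree.* For fixed $k$, the scaling formula gives $m(w)\asymp r^k$ as $r\to0$. Hence
$$\alpha_k\log\frac1r\to\frac1k\log\left[\frac1{k+1}\binom{2k}k\right].$$
The right side tends to $\log4$ as $k\to\infty$. The two bounds on $\alpha$ in (14) now give the first part of (3).

*Large degree.* Let $|w|=k=\lceil5r\rceil$. Place node $0$ at the origin and the remaining nodes at the points of a unit-rate Poisson process on $(0,\infty)$. Then $m(w)$ is the probability that the first $k$ gaps lie in $\Delta_w$.

Let $i$ and $j$ be the numbers of points in $(0,r)$ and $[r,2r)$. By Markov's inequality for $2^{i+j}$, the event $i+j>k$ has probability at most $e^{2r}2^{-5r}\le p$. Outside this event, $w$ fixes $i$ as the degree of node $0$. For each $j$, it also fixes how the first $i$ points, shifted by $r$, interleave with the next $j$ points. Given $i$ and $j$, all $\binom{i+j}i$ interleavings are equally likely. Therefore
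$$m(w)\le p+\sum_{j\ge0}e^{-2r}\frac{r^{i+j}}{(i+j)!}\le2p .$$
With (4), this gives $1=Z_k(\alpha_k)\ge(1-p)^k(2p)^{\alpha_k-1}$. Combining this with (14), we find that as $r\to\infty$,
$$\frac{1+o(1)}{\log4}\,e^{-r}\le1-\alpha\le[5+o(1)]\,e^{-r},$$
which is the second part of (3). By continuity, $\alpha$ takes every value in $(0,1)$.

## VI. CONCLUSIONS

We have determined the asymptotics of both entropies of one-dimensional RGGs with uniformly placed nodes and fixed average degree. The lower bound of Paton *et al.* on the labeled entropy is sharp to leading order, whereas any linear upper bound on the unlabeled entropy is too large by a power of $n$. Their bounds give $S_U/S_L=O(1/\log n)$. The true ratio is
$$\frac{S_U}{S_L}\approx\frac{c_U}{1-p}\,\frac1{n^{1-\alpha}\log n}.$$

Two further consequences follow. First, by (29), the smallest set of unlabeled graphs carrying any fixed probability in $(0,1)$ has $\exp\{[c_U+o(1)]n^\alpha\}$ elements, although exponentially many graphs are possible. Second, (1), (2) and (9) give three terms of the expected log-size of the automorphism group,
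$$\langle\log|\mathrm{Aut}\,U|\rangle=p\,n\log n-(1+c_L)\,n+[c_U+o(1)]\,n^\alpha .$$

Several questions remain open. We have no closed form for $\alpha$ or $R$ and no rate of convergence in (1), and we have not shown that $\alpha$ increases with $r$. The factorization in Section IV also relies on the order of points on a line. It is natural to ask whether a power law holds in higher dimensions below the percolation threshold, and whether it carries logarithmic corrections there.
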